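# A Short Derivation of the Mixture Coefficients of Naive Bayes Classifiers under Class-Conditional Classification Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-conditional classification noise (CCCN) turns the two class distributions of a Naive Bayes model into two mixtures of the same pair of product distributions. Denis, Magnan and Ralaivola (2006) showed that the coefficients of these mixtures have analytical expressions. We give a shorter proof of their theorem. Up to a common factor, two observable quantities equal $\alpha-\beta$ and $\alpha+\beta-1$, where $\alpha$ and $\beta$ are the coefficients, and one squaring determines the factor. The argument recovers all the original formulas and also covers the value $\beta=1/2$, at which one of them is undefined.

## 1. Introduction

A Naive Bayes model describes each class by a product distribution. If labels are flipped at rates that depend on the class, the examples carrying a given label come from both classes. The learner then observes two mixtures of two unknown product distributions, and can remove the noise once it knows the two mixture coefficients. The main theorem of Denis et al. (2006), their Proposition 2, expresses these coefficients through the observed distributions of two attributes. Its proof inverts the mixing, expands the independence conditions, and eliminates one unknown between two quadratic equations, arriving at a quartic that has to be factored.

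The same model has been solved in other settings. Hui and Walter (1980) gave a closed-form solution for two diagnostic tests applied to two populations, and Hanada and Futami (2026) give a short derivation for two annotators. Hirose et al. (2026) locate the components as the roots of a quadratic moment equation, an approach that Kanamori et al. (2026) develop for more components. One may also regard the noisy label as a third attribute and use third moments (Geiger et al., 2001; Zwiernik & Smith, 2012).

We show that the coefficients can be read directly from two linear relations, without first recovering the components. The contribution is this route to the theorem. The closed form it produces is equivalent to that of Hui and Walter, and the covariance identity it starts from is classical in latent structure analysis (Lazarsfeld & Henry, 1968). Everything we use is proved below.

Section 2 fixes notation and recalls the formulas to be proved. Section 3 relates the noise rates to the mixture coefficients. Section 4.1 contains the whole proof, and Sections 4.2 and 4.3 apply it to learning. Section 5 compares it with earlier arguments.

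## 2. Preliminaries

### 2.1. Naive Bayes Models

Let $X=X_1\times\dots\times X_m$ be a discrete domain. A *Naive Bayes model* on $X\times\{0,1\}$ consists of a probability $p=P(y=1)$ and two product distributions $P_+$ and $P_-$ on $X$, the distributions of $x$ in classes 1 and 0. For a distribution $Q$ on $X$, we write $Q^i(c)$ for $Q(x_i=c)$. Attribute $i$ is *informative* if $P_+^i\neq P_-^i$.

### 2.2. The Formulas of Denis, Magnan and Ralaivola

Let $P_1,P_2$ be product distributions on $X_1\times X_2$, and put $Q_t=tP_1+(1-t)P_2$. We observe $Q_\alpha$ and $Q_\beta$ for some distinct $\alpha,\beta\in[0,1]$. Fix $(a,b)\in X_1\times X_2$ and define the observable quantities

$$
\begin{aligned}
C&=\big(Q_\alpha^1(a)-Q_\beta^1(a)\big)\big(Q_\alpha^2(b)-Q_\beta^2(b)\big),\\
D&=Q_\alpha(a,b)-Q_\alpha^1(a)Q_\alpha^2(b),\\
E&=Q_\beta(a,b)-Q_\beta^1(a)Q_\beta^2(b),\\
H&=(C+D+E)^2-4DE=(E-D-C)^2+4CE.
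\end{aligned}
$$

The theorem of Denis et al. consists of the following formulas, numbered (11), (12) and (14) in their paper. At the endpoints,

$$
\alpha=\frac{C}{C+D}\ \text{ if }\beta=0,\qquad \alpha=\frac{D}{C+D}\ \text{ if }\beta=1. \tag{1}
$$

For $0<\beta<1$,

$$
\alpha=\beta\,\frac{(1-\beta)(C+D)-\beta E}{E(1-2\beta)}, \tag{2}
$$

$$
\beta=\frac{1\pm\sqrt{1-4\lambda}}{2},\qquad\text{where }\lambda=\frac{CE}{H}. \tag{3}
$$

Two conditions are implicit in their statement. Formula (2) needs $\beta\ne1/2$. All three need $C\neq0$, since otherwise they read $0/0$ (Remark 1).

## 3. Mixtures Induced by CCCN

Suppose that each label $l$ is flipped with probability $\eta^l$, independently of $x$ given $l$, where $\eta^0+\eta^1<1$. Let $0<p<1$. The observed label is 1 with probability $q=p(1-\eta^1)+(1-p)\eta^0\in(0,1)$. Write $\widetilde P_+$ and $\widetilde P_-$ for the distributions of $x$ given observed labels 1 and 0. The following reduction is essentially that of Denis et al., and is needed only in Section 4.3.

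**Lemma 1.** *We have $\widetilde P_+=\alpha P_++(1-\alpha)P_-$ and $\widetilde P_-=\beta P_++(1-\beta)P_-$ for coefficients $\alpha>\beta$ which satisfy*

$$
p=q\alpha+(1-q)\beta,\qquad \eta^0=\frac{q(1-\alpha)}{1-p},\qquad \eta^1=\frac{(1-q)\beta}{p}. \tag{4}
$$

*Proof.* Bayes' rule gives the two mixtures, with $q\alpha=p(1-\eta^1)$, $q(1-\alpha)=(1-p)\eta^0$ and $(1-q)\beta=p\eta^1$. These equalities give (4), and also

$$
q(1-q)(\alpha-\beta)=p(1-\eta^1-q)=p(1-p)(1-\eta^0-\eta^1)>0.\qquad\square
$$

## 4. Recovering Mixtures of Product Distributions

### 4.1. Direct Computation of the Mixture Coefficients

We work in the setting of Section 2.2. Let

$$
f=\mathbf 1[x_1=a]-P_2^1(a),\qquad g=\mathbf 1[x_2=b]-P_2^2(b).
$$

By independence, the triple $(f,g,fg)$ has mean $(0,0,0)$ under $P_2$, and a mean of the form $(u,v,uv)$ under $P_1$. Its mean under $Q_t$ is therefore $(tu,tv,tuv)$. Subtracting constants changes neither covariances nor differences of means, so

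$$
C=(\alpha-\beta)^2uv,\qquad D=(\alpha-\alpha^2)uv,\qquad E=(\beta-\beta^2)uv. \tag{5}
$$

Put $R=(\alpha-\beta)uv$. Then

$$
C=(\alpha-\beta)R,\qquad E-D=(\alpha+\beta-1)R,\qquad CE=\beta(1-\beta)R^2. \tag{6}
$$

Adding and subtracting the first two relations gives

$$
E-D+C=(2\alpha-1)R,\qquad E-D-C=(2\beta-1)R. \tag{7}
$$

The factor $R$ is observable up to sign, because

$$
H=(E-D-C)^2+4CE=\big[(2\beta-1)^2+4\beta(1-\beta)\big]R^2=R^2. \tag{8}
$$

Assume now that $C\neq0$. Then $R\ne0$, and (7) gives both coefficients.

The original formulas follow by substitution. By (6) and (8), $\lambda=\beta(1-\beta)$, so $1-4\lambda=(2\beta-1)^2$, which is (3). By (5),

$$
C+D=\big(\alpha(1-2\beta)+\beta^2\big)uv.
$$

For $\beta=0$ and $\beta=1$ this equals $\alpha uv$ and $(1-\alpha)uv$ respectively, which gives (1). Multiplying it by $\beta(1-\beta)$ gives $\beta(1-\beta)(C+D)=\alpha(1-2\beta)E+\beta^2E$, which is (2). This establishes the theorem in the following form.

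**Proposition 1.** *Let $Q_\alpha$ and $Q_\beta$ be mixtures of the same two product distributions, with $\alpha\ne\beta$, and suppose that $C\neq0$. Then $H>0$, and for one of the two square roots $R$ of $H$,*

$$
\alpha=\frac12+\frac{E-D+C}{2R},\qquad \beta=\frac12+\frac{E-D-C}{2R}. \tag{9}
$$

*Formulas (1) and (3) hold, and so does (2) when $\beta\notin\{0,\frac12,1\}$.*

The other square root gives $(1-\alpha,1-\beta)$, which corresponds to exchanging the names of $P_1$ and $P_2$. Since the proposition applies to every decomposition of the observed pair, there are exactly these two solutions. The coefficients in turn determine the components:

$$
P_1=\frac{(1-\beta)Q_\alpha-(1-\alpha)Q_\beta}{\alpha-\beta},\qquad
P_2=\frac{\alpha Q_\beta-\beta Q_\alpha}{\alpha-\beta}. \tag{10}
$$

**Remark 1.** The hypothesis $C\ne0$ does not weaken the original theorem. If $C=0$ and $\alpha\neq\beta$, then (5) gives $D=E=0$, so (1)–(3) are all undefined. Since $u=P_1^1(a)-P_2^1(a)$ and $v=P_1^2(b)-P_2^2(b)$, a pair $(a,b)$ with $C\ne0$ exists exactly when $P_1$ and $P_2$ differ in both marginals.

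When there is no such pair, no formula can recover the coefficients in general. Indeed, $D$ and $E$ then vanish everywhere, so $Q_\alpha$ and $Q_\beta$ are themselves product distributions. They can serve as the components, with coefficients $(1,0)$, whatever the true coefficients were.

**Remark 2.** Formula (9) remains valid at $\beta=1/2$, where (2) reads $0/0$. For example, $u=v=1$, $\alpha=3/4$ and $\beta=1/2$ give $(C,D,E)=(1,3,4)/16$ and $H=1/16$. With $R=1/4$, formula (9) returns $(3/4,1/2)$.

### 4.2. Application to Positive and Unlabeled Data

Suppose that the learner observes $P_+$ and the unlabeled distribution $U=pP_++(1-p)P_-$. Write $U(a,b)$ for $U(x_1=a,x_2=b)$.

**Corollary 1.** *In a Naive Bayes model with $U^1(a)\ne P_+^1(a)$ and $U^2(b)\ne P_+^2(b)$,*

$$
p=\frac{U(a,b)-U^1(a)U^2(b)}{U(a,b)-U^1(a)P_+^2(b)-P_+^1(a)U^2(b)+P_+^1(a)P_+^2(b)}.
$$

*Proof.* Apply (1) to the first two attributes with $\alpha=p$ and $\beta=1$. The hypotheses say that $C\ne0$, and the displayed fraction is $D/(C+D)$. $\square$

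In equation (15) of Denis et al., the products $U^1(a)U^2(b)$ and $P_+^1(a)P_+^2(b)$ appear interchanged. The expression above is the one that their equation (11) implies.

### 4.3. Application to Class-Conditional Classification Noise

**Corollary 2.** *Consider a Naive Bayes model with $0<p<1$ and at least two informative attributes, subject to noise with $\eta^0+\eta^1<1$. The noisy distribution determines the model and both noise rates. They are given by (9), (10) and (4), using any two attributes and values for which $C\ne0$, with $R=\operatorname{sign}(C)\sqrt H$.*

*Proof.* By Lemma 1, we may take $(P_1,P_2)=(P_+,P_-)$ and $(Q_\alpha,Q_\beta)=(\widetilde P_+,\widetilde P_-)$, restricted to two attributes. By Remark 1, some choice of attributes and values has $C\neq0$. Since $\alpha>\beta$, the first relation in (6) shows that $R$ has the sign of $C$, so (9) gives $\alpha$ and $\beta$. Equation (10), which holds on all of $X$, gives $P_+$ and $P_-$. Equation (4) gives $p$, $\eta^0$ and $\eta^1$.

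Any other Naive Bayes model with admissible noise rates and the same noisy distribution also has $0<p<1$, because $\widetilde P_+\ne\widetilde P_-$. It has the same $q,C,D,E$, so the same formulas give its parameters. $\square$

One informative attribute would not suffice. Every mixture of $P_+$ and $P_-$ would then be a product distribution, and the noisy distribution would itself be a noise-free Naive Bayes model.

The computation also justifies the pooled estimators in the algorithm NB-CCCN of Denis et al. Let $X$ be finite. By (5) and (8), the identities $CD=\alpha(1-\alpha)H$ and $CE=\beta(1-\beta)H$ hold even where $C=0$. Summing over all pairs of distinct attributes and all their values gives

$$
\alpha(1-\alpha)=\frac{\sum CD}{\sum H},\qquad \beta(1-\beta)=\frac{\sum CE}{\sum H}.
$$

Under the hypotheses of Corollary 2, the denominator is positive, since each $H$ is a square and at least one is nonzero. By continuity and the strong law of large numbers, the empirical versions of these ratios converge almost surely on i.i.d. samples.

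## 5. Comparison with Earlier Proofs

The proof of Denis et al. starts from $(\alpha-\beta)^2D=\alpha(1-\alpha)C$ and $(\alpha-\beta)^2E=\beta(1-\beta)C$. These are the relations (5) with $uv$ eliminated. Removing $uv$ leaves two coupled quadratics, which lead to the quartic. Keeping it lets $R$ absorb the factor $\alpha-\beta$ shared by $C$ and $E-D$, and what remains is linear.

The shortest alternatives we know first locate the components. Hirose et al. (2026, Lemma 1) use the covariance of the signed combination $sQ_\alpha+(1-s)Q_\beta$, which vanishes at each product component. To obtain the coefficients this way, one expands that covariance as $E+(C+D-E)s-Cs^2$, identifies its roots as $(1-\beta)/(\alpha-\beta)$ and $-\beta/(\alpha-\beta)$, solves the quadratic, and inverts these two fractions. Their lemma has the separate merit of applying when only one component is a product. Hanada and Futami (2026, Theorem D.1) identify the sum and the product of the two class-conditional probabilities of one attribute and recover them as the roots of a quadratic. The mixture coefficients must then be computed from those roots.

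Section 4.1 needs no inversion of the mixing, no auxiliary polynomial, and no passage from roots back to coefficients. Two of its small devices have precedents. Centring at the means of one component appears in the variance formula of Hirose et al. (2026, Theorem 1). The identity $(2t-1)^2+4t(1-t)=1$ also underlies the third-moment solution (Zwiernik & Smith, 2012, equations (2) and (3)). Here the difference $E-D$ takes the place of the third moment.

## 6. Conclusion

The theorem of Denis, Magnan and Ralaivola follows from the covariance of a mixture, the two linear relations in (6), and one squaring. The resulting formula needs no case distinction and covers every case in which the original expressions are defined, as well as $\beta=1/2$. Under CCCN, the sign of the observable $C$ selects the correct solution.
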